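\documentclass[letterpaper,11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\UE}{\mathrm{UE}}
\newcommand{\EE}{\mathrm{EE}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tc}{\text{:}}

\begin{document}

\title{A Short Proof of Tree Identifiability\\
for Exchangeable Phylogenomic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended exchangeable model describes site patterns on a species tree
through symmetry alone, without assuming a molecular clock. Allman, Long, and
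Rhodes, who introduced it, proved that a generic distribution in the model
determines the rooted tree when there are at least four states. Their argument
depends on exact site pattern probabilities for a coalescent mixture of Kimura
models. We replace that calculation with one explicit distribution, written as
a sum over rooted triples, whose marginals can be read off from its formula. The
resulting proof treats all trees and all numbers of states at once. It also
extends the theorem to three states, which is the best possible bound.
\end{abstract}

\section{Introduction}

Two sister taxa on an ultrametric species tree play interchangeable roles in the
multispecies coalescent model. Chifman and Kubatko \cite{CK14,CK15} used the
resulting symmetry of site pattern probabilities to identify the unrooted species
tree, and built the SVDquartets method on it. Long and Kubatko \cite{LK19} then
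showed that the unrooted tree remains identifiable without a molecular clock.

Allman, Long, and Rhodes \cite{ALR23} took the symmetry itself as the definition
of a model. Their ultrametric exchangeable (UE) model imposes it on every induced
subtree, and their extended exchangeable (EE) model asks only that it appear
after a further substitution process has acted at each leaf. Their paper
culminates in the theorem that, for $\kappa\ge4$ states, even the \emph{rooted}
tree is generically identifiable under the EE model \cite[Theorem 7.2]{ALR23}.

Theirs is the only earlier proof of this theorem that we know. It begins with
polynomial invariants for each rooted triple. The difficulty is then to find a
distribution at which the invariants of a wrong triple do not vanish. The usual
test points are of no help, since the invariants of all three triples vanish on
the general Markov model, and also on the Jukes-Cantor coalescent mixture
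\cite[Section 6 and Appendix A]{ALR23}. The authors therefore use a Kimura
2-parameter (K2P) coalescent mixture on a non-ultrametric 3-taxon tree. A lemma on
moving the root shows that two of its pairwise marginals agree, which reduces the
invariants to a test of symmetry. An exact evaluation of site pattern
probabilities, which are integrals over gene trees, and the transcendence of $e$
show that this symmetry fails. Further steps pass to more taxa and to more states.

In this note we keep their invariants, and their idea of testing them where
pairwise marginals agree, but we construct the test point directly. Adding
products of three mean-zero functions to the uniform distribution changes no
pairwise marginal. This classical device underlies Bernstein's example of
pairwise independent variables that are not independent, and is also visible in
Bahadur's expansion of a joint distribution \cite{Bah61}. Our observation is that
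adding one such product for each rooted triple of a tree gives exactly the
symmetries of that tree. The proof then needs no coalescent process, rate matrix,
or integration, and no passage from small cases to large ones. It works for all
$\kappa\ge3$.

Section \ref{sec:models} recalls the models and the meaning of genericity. In
Section \ref{sec:inv} we derive the invariants, without the density argument used
in \cite{ALR23}. Section \ref{sec:id} constructs the test point and completes the
proof. The remaining material is not needed for the theorem. Section
\ref{sec:sub} recovers the companion results of \cite{ALR23} for the UE model and
for models containing the K2P coalescent mixture, and the Appendix shows that the
theorem fails for two states.

\section{Exchangeable models of site patterns}\label{sec:models}

Let $\psi^+$ be a rooted binary topological tree on a set $X$ of $n\ge3$ taxa,
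and let $\psi^+|_Y$ be the tree it induces on $Y\subseteq X$. We say $\psi^+$
\emph{displays} the rooted triple $ab|c=ba|c$ if $\{a,b\}$ is a clade of
$\psi^+|_{\{a,b,c\}}$. Exactly one triple is displayed on any three taxa. The
displayed triples determine the tree, since a nonempty set $C$ is a clade exactly
when $ab|c$ is displayed for all distinct $a,b\in C$ and all $c\notin C$.

A site pattern distribution is a probability tensor $P=(P(z))$ indexed by
$z\in[\kappa]^X$, where $[\kappa]=\{1,\dots,\kappa\}$. Its marginal on $Y$ is
denoted $P_Y$. A tuple $M=(M_x)_{x\in X}$ of $\kappa\times\kappa$ matrices acts by
$$(P*M)(z)=\sum_{w\in[\kappa]^X}P(w)\prod_{x\in X}M_x(w_x,z_x).$$
A Markov matrix is non-negative with row sums 1. If all $M_x$ are Markov, summing
over the indices outside $Y$ gives
\begin{equation}\label{eq:marg}
(P*M)_Y=P_Y*(M_y)_{y\in Y}.
\end{equation}

\begin{defn}[\cite{ALR23}]
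A distribution $P$ belongs to $\UE_\kappa(\psi^+)$ if, whenever $Y\subseteq X$
and $\{a,b\}$ is a 2-clade of $\psi^+|_Y$, the tensor $P_Y$ is symmetric in its
$a$ and $b$ indices. A distribution $P$ belongs to $\EE_\kappa(\psi^+)$ if
$P*M\in\UE_\kappa(\psi^+)$ for some tuple $M$ of non-singular Markov matrices.
\end{defn}

Thus $\UE_\kappa(\psi^+)$ is the non-negative part of an affine space
$V(\psi^+)$, and $\EE_\kappa(\psi^+)$ is a semialgebraic set containing it. A
property holds \emph{generically} on a model if it holds outside a variety of
smaller dimension than the model, and so outside a set of measure zero within the
model. The tree is \emph{generically identifiable} if, for each $\psi^+$, a
generic distribution in the model on $\psi^+$ lies in the model on no other tree.

As usual for a parameterized model, generic non-vanishing of a polynomial can be
checked at a single point. We include the routine verification.

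\begin{lemma}\label{lem:generic}
A polynomial that is non-zero at one point of $\EE_\kappa(\psi^+)$ is generically
non-zero on $\EE_\kappa(\psi^+)$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the affine space of pairs $(\tilde P,M)$ with
$\tilde P\in V(\psi^+)$ and each $M_x$ having row sums 1. The model is the image,
under the rational map $\Phi(\tilde P,M)=\tilde P*(M_x^{-1})_{x\in X}$, of the set
$\Theta\subset\mathcal A$ on which the $M_x$ are non-singular and $\tilde P$, $M$,
and $\Phi(\tilde P,M)$ are non-negative. If $\tilde P$ is uniform and each $M_x$ is
positive, non-singular, and doubly stochastic, then $\Phi(\tilde P,M)$ is uniform
and all the inequalities are strict. So $\Theta$ has an interior point, and a
polynomial $g$ vanishes on the model exactly when the rational function
$g\circ\Phi$ is zero. These polynomials form a prime ideal, so the Zariski closure
of the model is irreducible. A proper subvariety of it therefore has smaller
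dimension, while a semialgebraic set has the same dimension as its Zariski closure
\cite[Section 2.8]{BCR98}.
\end{proof}

\section{Invariants for rooted triples}\label{sec:inv}

Fix distinct taxa $a,b,c$, and order the indices of $P_{\{a,b,c\}}$ accordingly.
Write $P_{\cdot\cdot k}$ for the matrix obtained from this tensor by setting the
$c$ index to $k$. Write $P_{+\cdot\cdot}$ and $P_{\cdot+\cdot}$ for the matrices
obtained by summing over the $a$ index and the $b$ index, respectively. With
$\adj$ denoting the adjugate, set
$$S_k=P_{+\cdot\cdot}\adj(P_{\cdot+\cdot})\,P_{\cdot\cdot k},
\qquad
F_{ab|c}(P)=\sum_{k=1}^\kappa\big\|S_k-S_k^T\big\|^2,$$
where $\|\cdot\|^2$ is the sum of the squared entries. (For each triple, either
order of $a$ and $b$ may be chosen.) The polynomial $F_{ab|c}$ vanishes at $P$
exactly when every $S_k$ is symmetric.

Part (1) below is from \cite[Proposition 6.1]{ALR23}, and the same equations
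arose earlier for the general Markov model \cite{AR03}. Part (2) is the reduction
made in the proof of \cite[Theorem 7.2]{ALR23}.

\begin{prop}\label{prop:inv}
Let $P$ be a site pattern distribution.
\begin{enumerate}
\item[(1)] If $P\in\EE_\kappa(\psi^+)$ and $\psi^+$ displays $ab|c$, then
$F_{ab|c}(P)=0$.
\item[(2)] If $P_{+\cdot\cdot}$ and $P_{\cdot+\cdot}$ are equal and non-singular,
then $F_{ab|c}(P)=0$ if and only if $P_{\{a,b,c\}}$ is symmetric in $a$ and $b$.
\end{enumerate}
\end{prop}

\begin{proof}
For (1), choose $M$ as in the definition of the model. By \eqref{eq:marg},
$P_{\{a,b,c\}}*(M_a,M_b,M_c)$ is symmetric in $a$ and $b$, and it stays so when
$M_c^{-1}$ acts in the $c$ index. Thus each $M_a^TP_{\cdot\cdot k}M_b$ is
symmetric. Multiplying by $M_b^{-T}$ on the left and $M_b^{-1}$ on the right shows
that $LP_{\cdot\cdot k}$ is symmetric, where $L=(M_aM_b^{-1})^T$. Since $L^T$ fixes
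the all-ones vector $\one$,
$$LP_{\cdot\cdot k}\one=P_{\cdot\cdot k}^TL^T\one=P_{\cdot\cdot k}^T\one .$$
This is the $k$th column of the equation $LP_{\cdot+\cdot}=P_{+\cdot\cdot}$. Hence
$S_k=\det(P_{\cdot+\cdot})\,LP_{\cdot\cdot k}$, which is symmetric.

For (2), the hypothesis makes $S_k=\det(P_{\cdot+\cdot})\,P_{\cdot\cdot k}$ a
non-zero multiple of $P_{\cdot\cdot k}$.
\end{proof}

\section{Generic identifiability under the EE model}\label{sec:id}

In view of Proposition \ref{prop:inv}, we look for a distribution in which all
pairs of taxa look alike, while each set of three taxa reveals its outgroup.

\begin{lemma}\label{lem:W}
For $\kappa\ge3$ there is a distribution $W\in\UE_\kappa(\psi^+)$ such that
\begin{enumerate}
\item[(1)] all 2-taxon marginals of $W$ are the same non-singular symmetric
matrix, and
\item[(2)] $W_{\{a,b,c\}}$ is symmetric in $a$ and $b$ only if $\psi^+$ displays
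$ab|c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the vectors $u=(1,0,-1,0,\dots,0)$ and $v=(0,1,-1,0,\dots,0)$ in
$\RR^\kappa$, and let $\epsilon=1/\binom n3$. Let $\delta(z)$ be 1 if all entries of
the pattern $z$ agree, and 0 otherwise. For nonempty $Y\subseteq X$ and
$z\in[\kappa]^Y$, define
\begin{equation}\label{eq:W}
W_Y(z)=\frac{\delta(z)}{2\kappa}+\frac1{2\kappa^{|Y|}}
\bigg(1+\epsilon\sum_{ab|c}u(z_a)\,u(z_b)\,v(z_c)\bigg),
\end{equation}
where the sum is over the rooted triples displayed on $\psi^+|_Y$.

The entries of $u$ and of $v$ add to zero, so summing over the state of one taxon
removes exactly the triples containing it. The tensors \eqref{eq:W} are therefore
the marginals of $W=W_X$, as the notation suggests. The 1-taxon marginals are
uniform, and $W\ge0$ by the choice of $\epsilon$, so $W$ is a distribution.
Exchanging the taxa of a 2-clade of $\psi^+|_Y$ preserves that tree, and so only
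permutes the terms of the sum in \eqref{eq:W}. Thus $W\in\UE_\kappa(\psi^+)$.

If $|Y|=2$ the sum is empty, and $W_Y$ is the positive definite matrix
$\frac1{2\kappa}I+\frac1{2\kappa^2}\one\one^T$. This gives (1). If $Y=\{a,b,c\}$
with $ab|c$ displayed, the sum has a single term. That term is 1 at
$(z_a,z_b,z_c)=(1,1,2)$, and 0 at $(2,1,1)$ and at $(1,2,1)$. So $W_Y$ is
symmetric neither in $a,c$ nor in $b,c$, which gives (2).
\end{proof}

\begin{ex}
For $\kappa=3$ and $\psi^+=((a,b),c)$, the slices $W_{\cdot\cdot1}$,
$W_{\cdot\cdot2}$, $W_{\cdot\cdot3}$ are
$$
\frac1{54}\begin{pmatrix}10&1&1\\1&1&1\\1&1&1\end{pmatrix},\qquad
\frac1{54}\begin{pmatrix}2&1&0\\1&10&1\\0&1&2\end{pmatrix},\qquad
\frac1{54}\begin{pmatrix}0&1&2\\1&1&1\\2&1&9\end{pmatrix}.
$$
Summing over any one index gives $12/54$ on the diagonal and $3/54$ elsewhere,
yet $W(1,1,2)$ is twice $W(2,1,1)=W(1,2,1)$.
\end{ex}

\begin{thm}\label{thm:main}
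For every $\kappa\ge3$, the rooted topological tree is generically identifiable
under the EE model. Specifically, for generic $P\in\EE_\kappa(\psi^+)$, the triples
displayed on $\psi^+$ are exactly those with $F_{ab|c}(P)=0$.
\end{thm}

\begin{proof}
Let $g$ be the product of the $F_{ab|c}$ over all rooted triples not displayed on
$\psi^+$. Lemma \ref{lem:W} and Proposition \ref{prop:inv}(2) give $g(W)\ne0$. By
Lemma \ref{lem:generic}, $g(P)\neq0$ for generic $P\in\EE_\kappa(\psi^+)$. With
Proposition \ref{prop:inv}(1), this proves the second statement. Any tree
$\phi^+\ne\psi^+$ displays a triple that $\psi^+$ does not, so $g$ vanishes on
$\EE_\kappa(\phi^+)$, and such a $P$ does not lie in that model.
\end{proof}

\begin{rmk}
The conclusion also holds for generic parameters. In the notation of Lemma
\ref{lem:generic}, $g\circ\Phi$ is a non-zero rational function, so its zeros have
Lebesgue measure zero in $\Theta$.
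\end{rmk}

\section{Identifiability under submodels}\label{sec:sub}

A submodel could lie inside the exceptional set of Theorem \ref{thm:main}, so it
needs its own argument. For the UE model with $\kappa\ge3$ the proof above
applies, since $W$ is in that model. The following direct argument covers
$\kappa=2$ as well.

\begin{prop}[{\cite[Theorem 3.1]{ALR23}}]
For every $\kappa\ge2$, the rooted topological tree is generically identifiable
under the UE model.
\end{prop}

\begin{proof}
Given $\phi^+\ne\psi^+$, name three taxa so that $\psi^+$ displays $ab|c$ and
$\phi^+$ displays $ac|b$. Let $C$ be a clade of $\psi^+$ containing $a,b$ but not
$c$. Let $P$ be the distribution in which the taxa of $C$ share one uniformly
random state, and all other taxa receive independent uniform states. A 2-clade of
$\psi^+|_Y$ lies inside $C$ or outside $C$ unless $|C\cap Y|=1$, in which case
$P_Y$ is uniform. Hence $P\in\UE_\kappa(\psi^+)$. But
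$P_{\{a,b\}}\ne P_{\{c,b\}}$, so $P\notin V(\phi^+)$. The affine space $V(\phi^+)$
therefore meets the convex set $\UE_\kappa(\psi^+)$ in a set of smaller dimension.
\end{proof}

The test point of \cite{ALR23} has one advantage over $W$: it comes from a
coalescent model, and so yields a result for mechanistic submodels. We show that
this result can also be checked by hand. By the \emph{K2P coalescent mixture} we
mean the model in which each site evolves by a stationary K2P process on its own
gene tree. The gene tree is drawn from the multispecies coalescent with constant
population size, on a species tree with arbitrary positive edge lengths.

\begin{prop}[{\cite[Corollary 7.3]{ALR23}}]
Let $\kappa=4$. Suppose a submodel of the EE model is given on each tree by an
analytic map from a connected open subset of some $\RR^m$, and that the closure of
the image contains the K2P coalescent mixture on that tree. Then the rooted tree
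is identifiable for all parameters outside a set of measure zero.
\end{prop}

\begin{proof}
A non-zero analytic function on a connected open set vanishes only on a set of
measure zero. So for each displayed triple $ab|c$ it is enough to find a K2P
coalescent mixture at which $F_{ac|b}$ and $F_{bc|a}$ are non-zero. The marginal of
such a mixture on $\{a,b,c\}$ is the mixture on the induced tree, whose four edge
lengths can be any positive numbers. By continuity we may also allow length zero.

Let $P$ arise on $((a\tc\ell,b\tc\ell)\tc\ell,c\tc0)$, in coalescent units, with
rate $3/4$ for each transition and $1/4$ for each transversion. With states
ordered $A,G,C,T$, the rate matrix $Q$ has eigenvectors $(1,1,-1,-1)$,
$(1,-1,1,-1)$, $(1,-1,-1,1)$, with eigenvalues $-1,-2,-2$. The gene tree distance
between any two taxa is distributed as $2\ell+2T$, with $T$ exponential of rate 1.
So every 2-taxon marginal is the positive definite matrix
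$\frac14\mathbb E\exp((2\ell+2T)Q)$. Since $P$ is symmetric in $a,b$, and two
transpositions generate all permutations of three taxa, Proposition
\ref{prop:inv}(2) leaves us to show that $P$ is not fully symmetric.

Assign the three eigenvectors to the taxa as $\chi_a,\chi_b,\chi_c$, with
eigenvalues $-\lambda_a,-\lambda_b,-\lambda_c$. Their entrywise product is $\one$.
Conditioning on the state at the central node of the unrooted gene tree, whose
edge lengths we call $d_a,d_b,d_c$, therefore gives
$$h(\ell):=\mathbb E\big[\chi_a(z_a)\chi_b(z_b)\chi_c(z_c)\big]
=\mathbb E\,e^{-\lambda_ad_a-\lambda_bd_b-\lambda_cd_c}.$$
If $P$ were fully symmetric, $h(\ell)$ would not depend on the assignment.

For $\ell=0$, the three lengths equal a common exponential time of rate 3, with an
independent $2T$ added to one of them chosen uniformly. Hence
$h(0)=\frac38\cdot\frac13\left(\frac13+\frac15+\frac15\right)=\frac{11}{120}$. For
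$\ell>0$, if $a$ and $b$ coalesce at time $t<\ell$ along the internal edge, then
$d_a=d_b=\ell+t$ and $d_c=\ell-t+2T$. Otherwise, with probability $e^{-\ell}$, the
lengths are as for $\ell=0$ with $2\ell$ added to $d_a$ and $d_b$. As
$\lambda_a+\lambda_b+\lambda_c=5$, we obtain
$$e^{5\ell}h(\ell)=\frac1{1+2\lambda_c}\int_0^\ell e^{-(6-2\lambda_c)t}\,dt
+\frac{11}{120}\,e^{-(6-2\lambda_c)\ell}.$$
The derivative of the right side at $\ell=0$ is $-1/30$ when $\lambda_c=1$, and
$1/60$ when $\lambda_c=2$. So $P$ is not fully symmetric for small $\ell>0$.
\end{proof}

\appendix
\section{Non-identifiability for two states}

Lemma \ref{lem:W} uses two independent vectors whose entries add to zero, and
these exist only for $\kappa\ge3$. A computation reported in
\cite[Section 6]{ALR23} shows that for $\kappa=2$ the 3-taxon EE model has no
non-trivial invariants. We show here that the three models overlap in an open
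set, so the bound in Theorem \ref{thm:main} cannot be lowered.

\begin{prop}
For $\kappa=2$, the EE models on the three rooted 3-taxon trees contain a common
nonempty open subset of the probability simplex $\Delta^7$.
\end{prop}

\begin{proof}
Let $D$ give probabilities $p$ and $1-p$ to the two constant patterns, and let
$P=D*(A_a,A_b,A_c)$ with the $A_x$ Markov. Fix a positive non-singular Markov
matrix $H$. If each $A_x$ is close to $I$, then $M_x=A_x^{-1}H$ is non-singular and
Markov, and $P*M=D*(H,H,H)$ is fully symmetric. So $P$ lies in all three models.

Now regard $P$ as a function of $p$ and the six off-diagonal entries of the $A_x$,
and differentiate at $p=1/2$, $A_x=I$. Each off-diagonal entry changes the
probability of exactly one non-constant pattern, a different one for each entry,
while $p$ changes only those of the constant patterns. The Jacobian thus has rank
7. Nearby parameters with positive off-diagonal entries therefore give an open
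subset of $\Delta^7$.
\end{proof}

\end{document}
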